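# UNIVERSALITY OF DIVERGING COMPONENTS IN THE CANDECOMP/PARAFAC MODEL FOR OPEN SETS OF LARGE ARRAYS WITH FOUR OR MORE SLICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a real $I\times J\times K$ array has no best rank-$R$ approximation, fitting the Candecomp/Parafac (CP) model produces diverging components and a limit point of higher rank. For $K=2$, limit points with a slice combination of rank $R$ are described by the Jordan form, and similar canonical forms have been sought for generic data with more slices. We show that, for each fixed $K\ge4$, open sets of data have arbitrarily complicated limit points when $R$ is large and $I,J\ge R$. Let $\mathcal V$ be the closure of the smooth real points of a positive-dimensional irreducible variety over $\mathbb Q$. Suppose that $\mathcal V$ contains the origin and, near it, lies in a closed convex cone containing no line. For all large $R$ we construct an open set of arrays at whose limit points the closure of the rank-$R$ set is locally isomorphic to $\mathcal V$, up to Euclidean factors. These limit points have no slice combination of rank $R$. We also construct an open set on which a fit within $\eta$ of the infimum requires component weights of exact order $\eta^{-\alpha}$, where $\alpha\ge2^{c\sqrt R}$ and $c>0$ depends only on $K$. The case $K=3$ remains open.

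**Key words.** canonical decomposition, low-rank tensor approximation, border rank, diverging components, Mnëv universality

**AMS subject classifications.** 15A69, 14B05, 14N07, 14P10, 62H25

## 1. Introduction

The Candecomp/Parafac (CP) model [3, 9] approximates a real $I\times J\times K$ array $\underline Z$ by

$$\underline Y=\sum_{h=1}^R\omega_h\,(a_h\otimes b_h\otimes c_h),\qquad \|a_h\|=\|b_h\|=\|c_h\|=1. \tag{1.1}$$

If the weights $\omega_h$ are absorbed in the vectors, the slices of $\underline Y$ are $Y_k=AC_kB^T$. Here $A$, $B$, $C$ have the columns $a_h$, $b_h$, $c_h$, and $C_k$ is diagonal with row $k$ of $C$ on its diagonal. Let $\mathcal S_R$ be the set of arrays (1.1), and let $\overline{\mathcal S}_R$ be its closure. All arrays are real, and $\|\cdot\|$ is the Frobenius norm.

The infimum of $\|\underline Z-\underline Y\|^2$ over $\mathcal S_R$ need not be attained. If it is not, some weights tend to infinity along every minimizing sequence; see Krijnen, Dijkstra, and Stegeman [13]. De Silva and Lim [5] showed that this happens on a set of positive volume for $R=2$. They proposed the problem

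$$\text{minimize }\|\underline Z-\underline Y\|^2\quad\text{subject to }\underline Y\in\overline{\mathcal S}_R. \tag{1.2}$$

We call an optimal solution $\underline X$ of (1.2) a *limit point* of $\underline Z$. To use (1.2), one needs to know what limit points look like.

For $K=2$, Stegeman and De Lathauwer [21] solved (1.2) by a generalized Schur decomposition. They wrote the limit point in a CP+Jordan form, with one Jordan block for each group of diverging components; see also Stegeman [20]. This form requires $\underline X$ to be *regular*, by which we mean that some linear combination of its slices has rank $R$. Their paper closes with two questions. Can the limit point of a generic array lie outside the nonsingular class that they treat? And does the method carry over to a third slice?

Subsequent work has pursued the expectation that generic data lead to a short list of canonical forms for any $K$. Stegeman [18, 19] obtained such forms for groups of at most four diverging components. Stegeman and De Lathauwer [22] studied whether diverging components become nearly proportional, and found the nonproportional examples that they constructed to be exceptional. Evert and De Lathauwer [7] analyzed regular limit points through joint generalized eigenvalues.

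It is known that $\overline{\mathcal S}_R$ itself is complicated. Over $\mathbb C$, normal forms are available for $R=3$ [2], but wild nonregular arrays appear at $R=5$ [1, 11]. Universality phenomena are known for tensor rank [17] and for the Hilbert scheme of points [10]. These results do not tell whether generic data ever encounter the complicated points. Over $\mathbb C$ they do not: Qi, Michałek, and Lim [16] showed that a best rank-$R$ approximation exists almost everywhere.

In this paper we show that over $\mathbb R$ they do. Fix $K\ge4$, and let $I,J\ge R$.

Our first result (Theorem 6.3) is a universality theorem. Let $\mathcal V$ be the closure of the smooth real points of a positive-dimensional irreducible variety over $\mathbb Q$. Suppose that $0\in\mathcal V$ and that $\mathcal V$ is *pointed*, meaning that some linear form $\lambda$ satisfies $\lambda(v)\ge\|v\|$ for all $v\in\mathcal V$ near $0$. For all sufficiently large $R$, there is an open set of arrays at whose limit points $\overline{\mathcal S}_R$ has exactly the singularity $(\mathcal V,0)$, up to Euclidean factors. These limit points are not regular, so they have no CP+Jordan form. All $R$ components diverge in a single group.

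Our second result (Theorem 7.1) is quantitative. A Jordan block of size $m$ can be approximated to accuracy $\eta$ with weights of order $\eta^{-(m-1)/2}$. For large $R$, we give an open set of data on which the required order is $\eta^{-\alpha}$ with $\alpha\ge2^{c\sqrt R}$, where $c>0$ depends only on $K$.

The proof uses several known ideas. Polynomial equations are encoded by collinearities, following von Staudt and Mnëv [15]. Free variables are used to avoid coincidences, as in Lee and Vakil [14]. Comparing singularities up to smooth factors is taken from Vakil's "Murphy's law" [24]. CP components are recovered as the rank-1 matrices in a subspace, as in [12, 4]. Limit points are produced by perturbing a sum of rank-1 terms that cancels and dividing by a small parameter, as in [5, 22].

What we add is a cancelling sum with four slices whose perturbations are governed by prescribed equations, together with a description of *all* of $\overline{\mathcal S}_R$ near the resulting limit point. This complete description allows us to pass to an open set of data.

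Section 2 introduces an equivalence of systems of equations. In section 3 we encode a polynomial system by hyperplanes, and in section 4 by a cancelling sum of rank-1 terms. Section 5 describes $\overline{\mathcal S}_R$ locally. The two main results are proven in sections 6 and 7, and section 8 contains a discussion.

## 2. Equivalent systems of equations

Two germs of subsets of Euclidean spaces are *isomorphic* if there are real analytic maps between ambient neighborhoods that restrict to mutually inverse maps of the germs. They are *stably isomorphic* if they become isomorphic after each is multiplied by a Euclidean space. We write $x\asymp y$ if $x/y$ lies between two positive constants.

A *system* is a finite tuple $G$ of real analytic functions that are defined near a base point $x^0$ and vanish there. Two systems are *equivalent* if they are connected by finitely many of the following operations and their inverses.

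- **(E1)** Replace $G$ by another tuple generating the same ideal of analytic germs at $x^0$.
- **(E2)** Replace $G$ by $G\circ\pi$, where $\pi$ is an analytic submersion taking the new base point to $x^0$.
- **(E3)** Add a new variable $z$ and the equation $z=0$.

Operation (E2) covers changes of coordinates, addition of free variables, and normalization by a group that preserves the ideal. By the implicit function theorem, we may also eliminate a variable by means of an equation whose derivative in that variable is nonzero. Equivalence retains more than the solution set, since the equations may only be changed within their ideal.

To a system $G$ we attach the set

$$\mathcal B(G)=\text{closure of }\{(x,\varepsilon,e):\ G(x)=\varepsilon e,\ \varepsilon\ne0\}, \tag{2.1}$$

where $\varepsilon$ is a scalar. This is a real version of the deformation to the normal cone [8, Chapter 5].

**Lemma 2.1.** *Let $G$ and $G'$ be equivalent, with base points $x^0$ and $x'^0$. For each $(x^0,0,e)\in\mathcal B(G)$ there is a point $(x'^0,0,e')\in\mathcal B(G')$ such that the germs at these points are stably isomorphic. The isomorphism preserves $\varepsilon$.*

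*Proof.* For (E1), write $G'=MG$ and $G=M'G'$ with analytic matrices $M$ and $M'$. The maps $e'=M(x)e$ and $e=M'(x)e'$ are mutually inverse on the parts where $\varepsilon\neq0$, and hence on the closures. For (E2), the submersion is a projection in suitable coordinates, so $\mathcal B(G)$ is multiplied by a Euclidean space. For (E3), the new condition $z=\varepsilon\zeta$ determines $z$ and leaves $\zeta$ free. $\square$

**Lemma 2.2.** *Let $M(x)$ be an analytic matrix. Let the columns of $N^0$ be a basis of the kernel of $M(x^0)$, and let the rows of $L^0$ be a basis of its left kernel. Then the system $M(x)N=0$ at $(x^0,N^0)$ is equivalent to the system $LM(x)=0$ at $(x^0,L^0)$.*

*Proof.* After permuting rows and columns, partition $M$ so that $M_{11}(x^0)$ is nonsingular of size $\operatorname{rank}M(x^0)$. Split $N$ accordingly into $N_1$ and $N_2$. Then $N_2^0$ is square and nonsingular. The first block of equations eliminates $N_1$ and leaves $SN_2=0$, where $S=M_{22}-M_{21}M_{11}^{-1}M_{12}$. Hence the first system is equivalent to $S(x)=0$. By transposition, so is the second. $\square$

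## 3. From polynomial equations to hyperplanes

Let $h_1,\dots,h_s\in\mathbb R^K$ be pairwise nonproportional. A *line* of this configuration is a maximal set $\sigma\subset\{1,\dots,s\}$ such that the $h_j$, $j\in\sigma$, span a two-dimensional space. The *collinearity system* has unknown vectors $h_j'$ near $h_j$. Its equations are the $3\times3$ minors of $[h'_j]_{j\in\sigma}$, for all lines $\sigma$.

We need a version of Mnëv's theorem in which every collinearity that holds at the base point is imposed. We include a proof because we also need a bound on $s$.

**Proposition 3.1.** *Let $K\ge4$, and let $F$ be a tuple of polynomials with integer coefficients and $F(0)=0$. Then $F$ is equivalent to the collinearity system of some $h_1,\dots,h_s\in\mathbb R^K$. If $F$ has $O(m)$ entries and variables, and each entry has bounded degree and bounded sum of absolute coefficients, then $s=O(m)$.*

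*Proof.* First, we reduce $F$ to equations of the forms

$$x_i+x_j=x_k,\qquad x_ix_j=x_k, \tag{3.1}$$

where $x_0=1$ is a constant and the base values $\xi_j$ of all $x_j$ are positive and distinct. Substitute $y-z-(1,\dots,1)$ for the variables of $F$. Write the $r$th entry as
$$\mu_1+\dots+\mu_p-\mu_1'-\dots-\mu_q',$$
where the $\mu_i$ and $\mu'_i$ are monomials in $(y,z)$ and repetitions are allowed.

Introduce one variable for each distinct monomial needed to build these monomials by successive multiplications. For each $r$, take free variables $s_r,t_r$, and introduce variables for the partial sums $s_r+\mu_1+\dots+\mu_i$ and $t_r+\mu_1'+\dots+\mu_i'$. Finally, introduce $w_r$ with the two equations
$$w_r=\Big(s_r+\sum\mu_i\Big)+t_r,\qquad w_r=\Big(t_r+\sum\mu_i'\Big)+s_r .$$
The resulting system has the form (3.1) and is equivalent to $F$.

On $y=z+(1,\dots,1)$, its variables are pairwise distinct polynomials in $z$ and the $s_r,t_r$. For the monomials this follows from unique factorization. The partial sums starting at $s_r$ involve $s_r$ but not $t_r$, and increase strictly when $z$ is positive. The same holds with $s_r$ and $t_r$ interchanged, and $w_r$ involves both. A general positive choice of $z$ and the $s_r,t_r$ therefore gives the required base point.

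Next, we apply von Staudt's construction. In $\mathbb R^3\subset\mathbb R^{K-1}$, take the unit vectors $e_1,e_2,e_3$ and, for every $j$ including $j=0$,
$$p_j=(\xi_j,0,1),\quad q_j=(0,\xi_j,1),\quad d_j=(\xi_j,-1,0),\quad g_j=(\xi_j,1,1).$$
These vectors are pairwise nonproportional. Let $\mathcal T$ consist of the triples

$$\{e_1,e_3,p_j\},\quad\{e_2,e_3,q_j\},\quad\{e_1,e_2,d_j\},\quad\{e_1,q_0,g_j\}, \tag{3.2}$$

$$\{p_j,q_0,d_j\},\quad\{p_j,q_j,d_0\},\quad\{p_j,e_2,g_j\}, \tag{3.3}$$

together with $\{p_k,g_j,d_i\}$ for each addition in (3.1) and $\{p_k,q_j,d_i\}$ for each multiplication. Let the vectors vary in $\mathbb R^{K-1}$, subject to the vanishing of the $3\times3$ minors of each triple in $\mathcal T$.

By a linear transformation we keep $e_1,e_2,e_3$ fixed. After elimination by (3.2) and scaling of the vectors, we have
$$p_j=(x_j,0,1),\quad q_j=(0,x_j',1),\quad d_j=(x_j'',-1,0),\quad g_j=(x_j''',x_0',1).$$
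A diagonal transformation gives $x_0=x_0'=1$. Then (3.3) gives $x_j'=x_j''=x_j'''=x_j$, and the determinants of the remaining triples are the equations (3.1), up to sign. So the system of $\mathcal T$ is equivalent to $F$.

There may be collinear triples outside $\mathcal T$, and we remove them by lifting. Let $o$ be the last unit vector of $\mathbb R^K$. For each $\tau\in\mathcal T$, choose a general linear form $\lambda_\tau$ on $\mathbb R^3$. Let $h_1,\dots,h_s$ be $o$ and the vectors $p+\lambda_\tau(p)o$, for $\tau\in\mathcal T$ and $p\in\tau$.

A line with at least three elements consists either of $o$ and all lifts of one $p$, or of the three lifts belonging to one $\tau$. Indeed, consider three lifts of distinct vectors that do not all belong to the same $\tau$. Some $\lambda_\tau$ occurs in exactly one of them, so they are independent for a general choice.

In the collinearity system we may keep $o$ fixed. After scaling, the lines through $o$ say that all lifts of $p$ have the same projection to $\mathbb R^{K-1}$. The line belonging to $\tau$ says that the three projections are dependent, and it eliminates one of the three last coordinates. What remains is the system of $\mathcal T$ with additional free variables.

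Under the size assumptions, (3.1) has $O(m)$ variables and equations. Hence $s=1+3|\mathcal T|=O(m)$. $\square$

## 4. From hyperplanes to a cancelling sum of rank-1 terms

We now regard $h_1,\dots,h_s$ as linear forms in $c\in\mathbb R^K$. Since $K\ge4$, we can choose linear forms $h_0,\psi_1,\psi_2$ such that

- $h_0,h_j,\psi_1,\psi_2$ are independent for each $j\ge1$;
- $h_0,h_j,h_k$ are independent for all distinct $j,k\ge1$.

Put $\psi=(\psi_1,\psi_2)^T$ and $n=2s+1$, and define the $n\times n$ matrix of linear forms

$$\Phi^0=\begin{bmatrix}h_0&&&\\ \psi&h_1\mathbf I_2&&\\ \vdots&&\ddots&\\ \psi&&&h_s\mathbf I_2\end{bmatrix}. \tag{4.1}$$

Its blocks are numbered $0,\dots,s$, and $\beta\in\mathbb R^n$ has the corresponding blocks $\beta^{(0)},\dots,\beta^{(s)}$. The blocks of size two will force perturbations of $\Phi^0$ to keep this shape. The first column ties the blocks together.

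We use the following types of pairs $(\beta,c)$ with $\beta^T\Phi^0(c)=0$.

- *Type $\emptyset$.* Here $h_0(c)=0$ and $\beta=(1,0,\dots,0)^T$.
- *Type $\sigma$, where $\sigma\subset\{1,\dots,s\}$ is a singleton or a line.* Here $c$ lies in $H_\sigma=\{c:h_j(c)=0\text{ for }j\in\sigma\}$, and $h_0(c)\neq0$. The blocks $\beta^{(j)}$ with $j\in\sigma$ are arbitrary, the other blocks with $j\geq1$ are zero, and
$$\beta^{(0)}=-\sum_{j\in\sigma}\beta^{(j)T}\psi(c)/h_0(c).$$

Let

$$R\ge3K^2(s^2+1). \tag{4.2}$$

Choose $R$ pairs $(\beta_i^0,c_i^0)$, with $3K^2|\sigma|$ of each type $\sigma\ne\emptyset$ and the rest of type $\emptyset$. Since $\sum_\sigma|\sigma|\le s^2$, at least $3K^2$ pairs have type $\emptyset$. A general choice has two properties.

**(P1)** The $c_i^0$ are pairwise nonproportional and lie on no hyperplane $h_j=0$ other than those prescribed. For each $\sigma\neq\emptyset$, the vectors $c_i^0$ of type $\sigma$ span $H_\sigma$, and the blocks $j\in\sigma$ of the corresponding $\beta_i^0$ are nonzero.

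**(P2)** A polynomial from the following list vanishes identically if it vanishes at all but at most one of the chosen pairs of its type:

- for type $\emptyset$, a form of degree at most two on $\{h_0=0\}$;
- for type $\{k\}$, a bihomogeneous form in $(\beta^{(k)},c)\in\mathbb R^2\times H_{\{k\}}$, of degree at most two in each argument;
- for a line $\sigma$ and $k\in\sigma$, a form $\sum_{j\in\sigma\setminus\{k\}}\beta^{(j)T}S_j(c)\beta^{(k)}$, where the $S_j$ are $2\times2$ matrices of linear forms on $H_\sigma$.

Property (P2) holds because each of these finitely many linear spaces has dimension less than the number of pairs of its type.

Let $\mathcal P_d$ be the space of vectors of $n$ forms of degree $d$ in $c$, with $\mathcal P_{-1}=0$. For $v\in\mathcal P_d$ and a linear form $\ell$, put
$$\operatorname{ev}(v)=\big(\beta_i^{0T}v(c_i^0)\big)_{i=1}^R,\qquad D_\ell=\operatorname{diag}\big(\ell(c_i^0)\big)_{i=1}^R .$$
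Then $\operatorname{ev}(\ell v)=D_\ell\operatorname{ev}(v)$ and $\operatorname{ev}(\Phi^0v)=0$. Define
$$U=\operatorname{ev}(\mathcal P_0),\qquad W=\operatorname{ev}(\mathcal P_1).$$
For $c\neq0$, let $\mathcal E_c\subset\mathbb R^R$ be spanned by the $i$th unit vector if $c$ is proportional to $c_i^0$. If there is no such $i$, let $\mathcal E_c=0$.

**Lemma 4.1.** *The map $\operatorname{ev}$ has the following properties.*

(i) *If $d\le2$, $v\in\mathcal P_d$, and $\operatorname{ev}(v)$ has at most one nonzero entry, then $v\in\Phi^0\mathcal P_{d-1}$. In particular, $\dim U=n$, $\dim W=(K-1)n$, and $W$ contains no coordinate unit vector.*

(ii) *Let $c\ne0$ and $g\in\mathbb R^R$. If $D_\ell g\in W+\mathcal E_c$ for all $\ell$ with $\ell(c)=0$, then $g\in U+\mathcal E_c$.*

(iii) *If a constant $n\times n$ matrix $P$ maps $\{v\in\mathcal P_1:\operatorname{ev}(v)=0\}$ into itself, then $P$ is a multiple of $\mathbf I_n$.*

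*Proof.* Since $\det\Phi^0=h_0h_1^2\cdots h_s^2\neq0$, multiplication by $\Phi^0$ is injective on polynomial vectors.

For (i), property (P2) for type $\emptyset$ shows that $h_0$ divides $v^{(0)}$. After subtracting a multiple of the first column of $\Phi^0$, we have $v^{(0)}=0$. Property (P2) for type $\{k\}$ then shows that $h_k$ divides $v^{(k)}$. So $v\in\Phi^0\mathcal P_{d-1}$.

For (ii), let $\ell_1,\dots,\ell_{K-1}$ be a basis of the linear forms vanishing at $c$. We use that the Koszul cochain complex of a regular sequence of length $K-1$ is exact in degrees less than $K-1$ [6, Chapter 17]. Since $K\ge4$, this includes degrees one and two.

Write $D_{\ell_j}g=\operatorname{ev}(v_j)+r_j$ with $v_j\in\mathcal P_1$ and $r_j\in\mathcal E_c$. The matrices $D_{\ell_j}$ commute and annihilate $\mathcal E_c$. By (i),
$$\ell_jv_k-\ell_kv_j=\Phi^0u_{jk}\quad\text{with }u_{jk}\in\mathcal P_1 .$$
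Injectivity of $\Phi^0$ gives $u_{jk}=-u_{kj}$ and $\ell_iu_{jk}-\ell_ju_{ik}+\ell_ku_{ij}=0$. Exactness in degree two yields $u_{jk}=\ell_jt_k-\ell_kt_j$ with $t_j\in\mathcal P_0$. Exactness in degree one then yields $v_j-\Phi^0t_j=\ell_jv$ with $v\in\mathcal P_0$. Hence $D_{\ell_j}(g-\operatorname{ev}(v))\in\mathcal E_c$ for all $j$, which implies $g-\operatorname{ev}(v)\in\mathcal E_c$.

For (iii), part (i) gives $P\Phi^0=\Phi^0Q$ with a constant matrix $Q$. Let $j,k\ge1$. Block $(0,k)$ reads $P_{0k}h_k=h_0Q_{0k}$, so $P_{0k}=Q_{0k}=0$. Block $(j,k)$ then reads $P_{jk}h_k=h_jQ_{jk}$, so $P_{jk}=0$ for $j\neq k$. Block $(0,0)$ gives $P_{00}=Q_{00}$. Finally, block $(j,0)$ reads
$$P_{j0}h_0+P_{jj}\psi=P_{00}\psi+h_jQ_{j0}.$$
Independence of $h_0,h_j,\psi_1,\psi_2$ gives $P_{j0}=0$ and $P_{jj}=P_{00}\mathbf I_2$. $\square$

Next, we let both the matrix and the pairs vary.

**Proposition 4.2.** *Let the unknown $\Phi$ range over all $n\times n$ matrices of linear forms. The system*

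$$\beta_i^T\Phi(c_i)=0,\qquad i=1,\dots,R, \tag{4.3}$$

*at the base point $(\Phi^0,\beta_i^0,c_i^0)$ is equivalent to the collinearity system of $h_1,\dots,h_s$.*

*Proof.* Let $\Phi'$ range over the matrices of shape (4.1) with an arbitrary first column and arbitrary forms $h_j'$ in place of $h_j$, $j\ge1$. Let $\Sigma$ range over the matrices with zero first column whose other blocks satisfy the following conditions, for fixed complements in the space of linear forms:

- the entries of $\Sigma_{jk}$, for $j\ge0$, $k\ge1$, $j\ne k$, lie in a complement of $\operatorname{span}(h_j,h_k)$;
- $\Sigma_{kk}$ has trace zero, and its entries lie in a complement of $\operatorname{span}(h_k)$.

We claim that $(P,Q,\Phi',\Sigma)\mapsto P(\Phi'+\Sigma)Q$, with constant matrices $P$ and $Q$, is a submersion at $(\mathbf I,\mathbf I,\Phi^0,0)$. The first column is free, so consider block column $k\ge1$. Variations of $P$ add arbitrary multiples of $h_k$. Variations of $Q_{0k}$ add arbitrary multiples of $h_0$ to block $(0,k)$, while also changing the blocks below it. Variations of $Q_{jk}$, $j\ge1$, add arbitrary multiples of $h_j$ to block $(j,k)$ only. Together with the variations of $\Sigma$ and $h_k'$, these give all directions.

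By (E1) and (E2), after absorbing $P$ in the $\beta_i$, we may therefore take $\Phi=\Phi'+\Sigma$ in (4.3).

For $b=(b_1,b_2)^T$, put $b^\perp=(-b_2,b_1)^T$. Multiply block $k\geq1$ of equation $i$ by $\beta_i^{(k)\perp}$. The term from $\Phi'$ drops out, so the ideal contains

$$\sum_{j=0}^s\beta_i^{(j)T}\,\Sigma_{jk}(c_i)\,\beta_i^{(k)\perp}. \tag{4.4}$$

These expressions are linear and homogeneous in $\Sigma$. We show that, at $(\beta_i^0,c_i^0)$, they all vanish only for $\Sigma=0$.

For the pairs of type $\{k\}$, multiplying (4.4) by $h_0$ and using (P2) gives
$$b^T(h_0\Sigma_{kk}-\psi\Sigma_{0k})\,b^\perp=0\quad\text{on }H_{\{k\}},\text{ for all }b\in\mathbb R^2.$$
So $h_0\Sigma_{kk}-\psi\Sigma_{0k}$ is a multiple of $\mathbf I_2$ at each point of $H_{\{k\}}$. Where also $h_0=0$, this matrix has rank at most one, and so it is zero. Hence $\Sigma_{0k}$ vanishes on $\{h_0=h_k=0\}$, which gives $\Sigma_{0k}=0$. It follows that $\Sigma_{kk}$ is scalar on $H_{\{k\}}$. Its trace is zero, so $\Sigma_{kk}=0$.

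For distinct $j,k\geq1$, apply (P2) to the line containing $j$ and $k$. It shows that $\Sigma_{jk}$ vanishes on $\{h_j=h_k=0\}$. Thus $\Sigma_{jk}=0$.

The coefficient matrix of (4.4) therefore has an analytic left inverse near the base point. So all coordinates of $\Sigma$ lie in the ideal, and we eliminate them.

We are left with $\beta_i^T\Phi'(c_i)=0$. Let pair $i$ have type $\sigma$. For $k\geq1$ outside $\sigma$, the equation $h_k'(c_i)\beta_i^{(k)}=0$ eliminates $\beta_i^{(k)}$. For $k\in\sigma$, it generates the same ideal as $h_k'(c_i)$, by (P1). The first column eliminates $\beta_i^{(0)}$ if $\sigma\ne\emptyset$, and one coordinate of $c_i$ if $\sigma=\emptyset$. For $\sigma=\{k\}$, the equation $h_k'(c_i)=0$ eliminates one coordinate of $c_i$.

Finally, let $\sigma$ be a line, and fix distinct $j,k\in\sigma$. The equations $h_j'(c_i)=h_k'(c_i)=0$ eliminate two coordinates of each $c_i$ of this type. Write each other $h_l'$, $l\in\sigma$, as a combination of $h_j'$ and $h_k'$ plus a remainder $r_l$ in a fixed complement of $\operatorname{span}(h_j,h_k)$. The remaining equations are $r_l(c_i)=0$. Since the $c_i^0$ span $H_\sigma$, these generate the ideal of the coordinates of the $r_l$. That is the ideal of $3\times3$ minors of $[h_l']_{l\in\sigma}$. $\square$

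Put $q=(K-1)n$ and $p=R-q$. Let $A^0$ be a $p\times R$ matrix with kernel $W$. Its columns $a_i^0$ are nonzero by Lemma 4.1(i). The condition $A^0W=0$ says that $(a_i^0,\beta_i^0,c_i^0)$ is a solution of

$$\sum_{i=1}^Ra_i\otimes\beta_i\otimes c_i=0. \tag{4.5}$$

**Corollary 4.3.** *If $h_1,\dots,h_s$ are obtained from $F$ by Proposition 3.1, then (4.5) at this base point is equivalent to $F$.*

*Proof.* Let $M$ be the $R\times Kn$ matrix of the map $v\mapsto(\beta_i^Tv(c_i))_i$ on $\mathcal P_1$. At the base point, the columns of $\Phi^0$ are a basis of its kernel, and the rows of $A^0$ are a basis of its left kernel. By Lemma 2.2, the systems (4.3) and (4.5) are equivalent. Now apply Propositions 4.2 and 3.1. $\square$

## 5. The closure of the rank-$R$ set near a limit point

We now turn the cancelling sum (4.5) into a point of $\overline{\mathcal S}_R$ and determine all of $\overline{\mathcal S}_R$ near it.

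**Theorem 5.1.** *Let $K$, $F$, and $s$ be as in Proposition 3.1, and let $(0,0,e)\in\mathcal B(F)$. Let $I,J\ge R\ge3K^2(s^2+1)$. There are an array $\underline X^0\in\overline{\mathcal S}_R$ and an analytic function $\varepsilon$ near it such that $(\overline{\mathcal S}_R,\underline X^0)$ is stably isomorphic to $(\mathcal B(F),(0,0,e))$, with $\varepsilon$ corresponding to the coordinate $\varepsilon$. For $\underline Y\in\overline{\mathcal S}_R$ near $\underline X^0$, the following holds.*

(i) *If $\varepsilon(\underline Y)=0$, then $\underline Y$ has rank larger than $R$ and is not regular.*

(ii) *If $\varepsilon(\underline Y)\ne0$, then $\underline Y$ has rank $R$, and its $R$ components are unique up to order. The sum of any nonempty proper subset of them has norm $\asymp1/|\varepsilon(\underline Y)|$. The angles between the lines spanned by $c_1,\dots,c_R$ are bounded away from zero.*

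*Proof.* We take $I=J=R$ until the last step.

*Step 1: a parametrization.* Let $\theta=(A,C)$ range near $\theta^0=(A^0,C^0)$, with the columns normalized by
$$a_i^Ta_i^0=\|a_i^0\|^2,\qquad c_i^Tc_i^0=\|c_i^0\|^2.$$
Let $\Lambda(\theta)$ be the $Kp\times R$ matrix obtained by stacking $AC_1,\dots,AC_K$. By Lemma 4.1(ii), applied with $\mathcal E_c=0$, the kernel of $\Lambda(\theta^0)$ is $U$.

Let $V_0$ have the rows $\beta_i^{0T}$, so that its columns are a basis of $U$. Choose constant matrices $V_1$, $T$, and $\Pi$ such that
$$[V_0\ \ V_1],\qquad\begin{bmatrix}A^0\\T\end{bmatrix},\qquad\Pi\Lambda(\theta^0)V_1$$
are square and nonsingular. Then $T$ maps $W$ bijectively onto $\mathbb R^q$. Define
$$V(\theta)=V_0-V_1(\Pi\Lambda V_1)^{-1}\Pi\Lambda V_0,\qquad G(\theta)=\Lambda(\theta)V(\theta).$$
We have $V(\theta^0)=V_0$, $G(\theta^0)=0$, and $\Pi G=0$ identically.

The system $G$ is equivalent to (4.5). Indeed, the scales of $a_i$ and $c_i$ can be absorbed in $\beta_i$. Write the matrix with rows $\beta_i^T$ as $V(\theta)P+V_1Q$, with $P$ near $\mathbf I$ and $Q$ near $0$. Then (4.5) becomes $GP+\Lambda V_1Q=0$. Multiplying by $\Pi$ shows that its ideal is generated by the entries of $Q$ and $G$.

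By Corollary 4.3 and Lemma 2.1, there is a point $(\theta^0,0,E^0)$ at which $\mathcal B(G)$ is stably isomorphic to the given germ of $\mathcal B(F)$. Split $E$ into $p\times n$ blocks $E_k$. For $(\theta,\varepsilon,E)\in\mathcal B(G)$ near this point, define

$$Y_k=\begin{bmatrix}\mathbf I_p&0\\N&\Gamma\end{bmatrix}\begin{bmatrix}E_k&AC_kV_1\\TC_kV&\varepsilon\,TC_kV_1\end{bmatrix}\Delta^{-1},\qquad k=1,\dots,K. \tag{5.1}$$

Here $N$ is near $0$, $\Gamma$ is near $\mathbf I_q$ with trace $q$, and $\Delta$ is near $\mathbf I_R$. For $\varepsilon\ne0$ we have $E_k=AC_kV/\varepsilon$, and so

$$Y_k=\hat AC_kB^T,\qquad \hat A=\begin{bmatrix}A\\NA+\varepsilon\Gamma T\end{bmatrix},\qquad B^T=[\varepsilon^{-1}V\ \ V_1]\,\Delta^{-1}. \tag{5.2}$$

Hence (5.1) takes its values in $\overline{\mathcal S}_R$. Let $\underline X^0$ be its value at the base point, that is,
$$X_k^0=\begin{bmatrix}E^0_k&A^0C^0_kV_1\\TC^0_kV_0&0\end{bmatrix}.$$
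In Steps 2–4 we construct an analytic inverse of (5.1).

*Step 2: the rank-1 elements of an unfolding.* Put
$$L(\underline Y)=\{[Y_1f\,|\cdots|\,Y_Kf]:f\in\mathbb R^R\}\subset\mathbb R^{R\times K},\qquad \hat a_i^0=\begin{bmatrix}a_i^0\\0\end{bmatrix}.$$
Split $f$ into $f_1\in\mathbb R^n$ and $f_2\in\mathbb R^{R-n}$. If $X_k^0f=0$ for all $k$, the lower block gives $f_1=0$, and the upper block then gives $f_2=0$. So $L(\underline X^0)$ has dimension $R$. It contains each $\hat a_i^0c_i^{0T}$, because $\Lambda(\theta^0)V_1$ and $\Lambda(\theta^0)$ have the same column space.

Suppose that $f$ gives an element of $L(\underline X^0)$ of one of the forms

$$\hat ac^T\quad(c\neq0),\qquad\text{or}\qquad \hat ac^T+\hat a_i^0d^T\quad(c=c_i^0). \tag{5.3}$$

Let $\ell$ be any linear form with $\ell(c)=0$. In both cases the lower block gives $TD_\ell V_0f_1=0$. Since $D_\ell V_0f_1\in W$, it follows that $D_\ell V_0f_1=0$. Thus $\operatorname{ev}(f_1)=V_0f_1\in\mathcal E_c$, and Lemma 4.1(i) gives $f_1=0$.

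The upper block now gives $D_\ell V_1f_2\in W+\mathcal E_c$. By Lemma 4.1(ii), $V_1f_2\in U+\mathcal E_c$. Therefore the element (5.3) is zero, or it is a multiple of $\hat a_i^0c_i^{0T}$ with $c_i^0$ proportional to $c$.

Consequently, the rank-1 elements of $L(\underline X^0)$ are exactly the nonzero multiples of the $R$ matrices $\hat a_i^0c_i^{0T}$. At each of these matrices, the tangent space of the set of rank-1 matrices meets $L(\underline X^0)$ only in the multiples of that matrix.

*Step 3: recovery of $\hat A$ and $C$.* Near $\underline X^0$, the space $L(\underline Y)$ has dimension $R$ and depends analytically on $\underline Y$. Consider pairs $(\hat a,c)$ near $(\hat a_i^0,c_i^0)$, normalized by $\hat a^T\hat a_i^0=\|a_i^0\|^2$ and $c^Tc_i^0=\|c_i^0\|^2$. Map such a pair to the projection of $\hat ac^T$ on $L(\underline Y)^\perp$. By Step 2, the derivative of this map in $(\hat a,c)$ is injective at the base point.

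Apply the implicit function theorem to a square subsystem. We obtain analytic functions $\hat a_i(\underline Y)$ and $c_i(\underline Y)$ such that any normalized pair near $(\hat a_i^0,c_i^0)$ with $\hat ac^T\in L(\underline Y)$ equals $(\hat a_i(\underline Y),c_i(\underline Y))$. The rank-1 matrices of norm one form a compact set. Hence, for $\underline Y$ near $\underline X^0$, every rank-1 element of $L(\underline Y)$ is a multiple of one of the $R$ matrices $\hat a_i(\underline Y)c_i(\underline Y)^T$.

Now let $\underline Y\in\mathcal S_R$ be near $\underline X^0$, and take any decomposition (1.1) of it. The span of its $R$ matrices $a_hc_h^T$ contains the $R$-dimensional space $L(\underline Y)$. So these matrices are a basis of $L(\underline Y)$. After reordering and scaling, the decomposition is therefore

$$Y_k=\hat A(\underline Y)\,C_k(\underline Y)\,B^T, \tag{5.4}$$

where $B$ is unique and nonsingular.

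*Step 4: recovery of the other parameters.* For any $\underline Y$ near $\underline X^0$, define analytic functions $A,N,M,\varepsilon$ of $\underline Y$ by
$$\hat A(\underline Y)=\begin{bmatrix}A\\NA+MT\end{bmatrix},\qquad\varepsilon=\frac{\operatorname{tr}M}{q}.$$
This also determines $\theta$ and $V=V(\theta)$. Put
$$\begin{bmatrix}Y_k'\\Y_k''\end{bmatrix}=\begin{bmatrix}\mathbf I&0\\-N&\mathbf I\end{bmatrix}Y_k,$$
and let $Y'$ be the stack of the $Y'_k$. Consider the following linear equations in $\Gamma$ and $\Delta=[\Delta_1\ \ \Delta_2]$, for all $k$:

$$Y_k'\Delta_2=AC_kV_1,\qquad Y_k''\Delta_2=MTC_kV_1, \tag{5.5}$$

$$Y_k''\Delta_1=\Gamma TC_kV,\qquad\Pi Y'\Delta_1=0, \tag{5.6}$$

$$\operatorname{tr}\Gamma=q. \tag{5.7}$$

At $\underline X^0$ they are solved by identity matrices, since $\Pi E^0=0$. We check that their homogeneous version has only the zero solution there.

Equations (5.5) give $\Delta_2=0$, because $\dim L(\underline X^0)=R$. Let $P$ be the upper $n\times n$ block of $\Delta_1$. The first part of (5.6) says that $T\operatorname{ev}(Pv)=\Gamma T\operatorname{ev}(v)$ for all $v\in\mathcal P_1$. By Lemma 4.1(iii), $P=\mu\mathbf I$ for some $\mu$, and then $\Gamma=\mu\mathbf I$. Trace zero gives $\mu=0$. The second part of (5.6) now makes the lower block of $\Delta_1$ vanish.

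The least squares solution $(\Gamma,\Delta)$ of (5.5)–(5.7) is therefore analytic in $\underline Y$. So is $E=Y'\Delta_1$.

Let $\underline Y\in\mathcal S_R$. By (5.4), $Y_k'=AC_kB^T$ and $Y_k''=MTC_kB^T$. So $\Delta_2=B^{-T}V_1$ solves (5.5), and $(\Delta_1,\Gamma)=(B^{-T}V,M)$ is a nonzero solution of (5.6). The homogeneous system has no nonzero solution, so $\operatorname{tr}M\ne0$, that is, $\varepsilon\neq0$. The unique solution of (5.5)–(5.7) is then
$$\Gamma=M/\varepsilon,\qquad\Delta=B^{-T}[\varepsilon^{-1}V\ \ V_1].$$
Hence $\varepsilon E=G(\theta)$, and $\underline Y$ is the array (5.1) with the recovered parameters.

Conversely, if $\underline Y$ is given by (5.1) with $\varepsilon\ne0$, then (5.2) and the uniqueness statements above show that we recover its parameters. Both identities extend to the closures by continuity. Thus (5.1) is an isomorphism from the germ of $\mathcal B(G)$, multiplied by the space of $(N,\Gamma,\Delta)$, onto $(\overline{\mathcal S}_R,\underline X^0)$. Under it, $\mathcal S_R$ corresponds to $\varepsilon\ne0$.

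*Step 5: statements* (i) *and* (ii). If $\varepsilon=0$, the middle factor in (5.1) has a zero block of size $q\times(R-n)$. Every combination of the slices then has rank at most $p+n=R-(K-2)n<R$. Together with Step 4, this proves (i).

Let $\varepsilon\neq0$. Uniqueness was shown in Step 3, and the statement on angles follows from (P1). Let $D$ be a diagonal matrix of zeros and ones, with $D\ne0,\mathbf I$. The corresponding partial sum has the slices $\hat AC_kDB^T$. By (5.2), its norm is $\asymp1/|\varepsilon|$, provided that $\Lambda(\theta^0)DV_0\ne0$.

Suppose that $\Lambda(\theta^0)DV_0=0$. Then $DV_0=V_0P$ for some $P$, and so $\operatorname{ev}(Pv)=D\operatorname{ev}(v)$ on $\mathcal P_1$. By Lemma 4.1(iii), $P$ is scalar. Since $V_0$ has no zero row, $D$ is scalar as well. This contradiction proves (ii).

*Step 6: larger $I$ and $J$.* The array $\underline X^0$ has mode-2 rank $R$ by Step 2. It also has mode-1 rank $R$, since the columns of the $A^0C_k^0V_1$ span $\mathbb R^p$ and those of the $TC_k^0V_0$ span $\mathbb R^q$.

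Pad $\underline X^0$ with zeros to size $I\times J\times K$. Every array in $\overline{\mathcal S}_R$ has mode ranks at most $R$. Near the padded array, it therefore has a unique representation
$$Y_k=\begin{bmatrix}\mathbf I_R\\L_1\end{bmatrix}\tilde Y_k\begin{bmatrix}\mathbf I_R\\L_2\end{bmatrix}^T.$$
Here the $\tilde Y_k$ are the leading $R\times R$ blocks, and $L_1,L_2$ are analytic in $\underline Y$ and otherwise free. The decompositions with $R$ components of the two arrays correspond through the same factors. So the germ is multiplied by a Euclidean space, and (i) and (ii) are preserved. $\square$

## 6. Open sets of arrays with a prescribed singularity at the limit point

Let $f=(f_1,\dots,f_r)$ and $\delta$ be polynomials in $v\in\mathbb R^d$ with integer coefficients. Assume that $\delta(0)=0$ and $\delta=\delta_0\delta_1$, where $\delta_0$ is an $r\times r$ minor of the Jacobian matrix of $f$ and $\delta_1\in\mathbb Q[v]$. Put

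$$\mathcal V=\text{closure of }\{v:f(v)=0,\ \delta(v)\ne0\}. \tag{6.1}$$

If $0\in\mathcal V$, we call $\mathcal V$ *admissible*.

The closure of the smooth real points of a positive-dimensional irreducible variety over $\mathbb Q$ is admissible whenever it contains $0$. To see this, let $f_1,\dots,f_r$ generate the ideal of the variety at its generic point, where $r$ is the codimension. Choose $\delta_0$ and $\delta_1$ outside this ideal, with $\delta_1$ vanishing at $0$ and on the other components of $\{f=0\}$. The smooth real points with $\delta\ne0$ are dense among all smooth real points.

The change of variables in the next lemma is the one in Tougeron's implicit function theorem [23].

**Lemma 6.1.** *Let $\mathcal V$ be admissible, and put $F=(f,\delta^2)$ and $e=(0,\dots,0,1)$. Then $(0,0,e)\in\mathcal B(F)$, and the germ there is isomorphic to $(\mathcal V\times\mathbb R^{r+1},0)$. Under this isomorphism, $\varepsilon$ equals $\delta(v)^2$ times a nonvanishing analytic function.*

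*Proof.* Write the vectors near $e$ as $e_0(t,1)$, with $t\in\mathbb R^r$ near $0$ and $e_0$ near $1$. Denote the variable of $F$ by $u$. The part of $\mathcal B(F)$ with $\varepsilon\ne0$ is given by
$$f(u)=\delta(u)^2t,\qquad\delta(u)\ne0,\qquad\varepsilon=\delta(u)^2/e_0 .$$
We may assume that $\delta_0=\det\mathcal J$, where $\mathcal J$ consists of the first $r$ columns of the Jacobian matrix. Substitute
$$u=v+\delta(v)\delta_1(v)\begin{bmatrix}\operatorname{adj}(\mathcal J(v))\,w\\0\end{bmatrix},\qquad w\in\mathbb R^r .$$
Taylor expansion gives
$$f(u)=f(v)+\delta(v)^2\big(w+\rho(v,w)\big),\qquad\delta(u)=\delta(v)\big(1+\chi(v,w)\big),$$
with polynomials $\rho=O(\|w\|^2)$ and $\chi=O(\|w\|)$.

The equation $w+\rho=(1+\chi)^2t$ has an analytic solution $w(v,t)$ with $w(v,0)=0$. With this solution, $(v,t)\mapsto(u,t)$ is a local analytic diffeomorphism. It turns the conditions above into $f(v)=0$ and $\delta(v)\ne0$, with $t$ and $e_0$ free. Taking closures completes the proof. $\square$

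Theorem 5.1 and Lemma 6.1 show that every admissible singularity occurs on $\overline{\mathcal S}_R$ for large $R$. We now show that the pointed ones attract an open set. For a closed set $\mathcal M$, a point $z$, and $x\in\mathcal M$, call $\|z-x\|^2-\operatorname{dist}(z,\mathcal M)^2$ the *excess* of $x$.

**Lemma 6.2.** *Let $\mathcal M$ be closed and $\mathcal V$ pointed. Let $x\mapsto(v(x),y(x))$ be an isomorphism from $(\mathcal M,x^0)$ to $(\mathcal V\times\mathbb R^b,0)$. For each sufficiently small neighborhood $\mathcal U$ of $x^0$, there are a nonempty open set $\Omega$ and constants $\kappa,\eta_0>0$ such that the following holds for all $z\in\Omega$.*

(i) *Each $x\in\mathcal M$ with excess at most $\eta_0$ lies in $\mathcal U$, and its excess is at least $\kappa\|v(x)\|$.*

(ii) *The point $z$ has a unique nearest point $x^*$ in $\mathcal M$, and $v(x^*)=0$.*

*Proof.* Let $\Psi$ be the inverse isomorphism, and let $\lambda$ be the linear form in the definition of a pointed set. Put $\varphi=\lambda\circ v$ and $\nu=\nabla\varphi(x^0)$. For $x\in\mathcal M$ near $x^0$, put $\bar x=\Psi(0,y(x))\in\mathcal M$. Then $\varphi(\bar x)=0$ and, for some constant $L>0$,
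$$\|x-\bar x\|\le L\|v(x)\|\le L\varphi(x).$$
Since $\varphi(x)-\varphi(\bar x)=\langle\nu,x-\bar x\rangle+o(\|x-\bar x\|)$ as $x\to x^0$, we obtain

$$\langle\nu,x-\bar x\rangle\ge\tfrac12\|v(x)\|\quad\text{for }x\in\mathcal M\text{ near }x^0. \tag{6.2}$$

Also, $\varphi\ge0$ on $\mathcal M$ near $x^0$, so $\langle\nu,x-x^0\rangle\ge-L'\|x-x^0\|^2$ there for some $L'>0$. After enlarging $L'$, this holds on all of $\mathcal M$. Fix $0<\tau\le1/(4L')$, and put $z^0=x^0-\tau\nu$. Then
$$\|z^0-x\|^2\ge\|z^0-x^0\|^2+\tfrac12\|x-x^0\|^2\quad\text{for all }x\in\mathcal M.$$
Hence, if $\Omega$ is a small ball around $z^0$ and $\eta_0$ is small, all points of excess at most $\eta_0$ are as close to $x^0$ as we wish. We arrange that they lie in $\mathcal U$, satisfy (6.2), and have $\|\bar x-z-\tau\nu\|\le\tau/(4L)$. For these points,
$$\|z-x\|^2-\|z-\bar x\|^2\ge2\langle\bar x-z,x-\bar x\rangle\ge\tfrac12\tau\|v(x)\|.$$
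This proves (i).

All nearest points of $z$ therefore lie on the analytic manifold $\Psi(\{0\}\times\mathbb R^b)$, near $x^0$. If $\tau$ and $\Omega$ are chosen small enough, the tubular neighborhood theorem gives uniqueness. $\square$

**Theorem 6.3.** *Let $K\ge4$, and let $\mathcal V$ be admissible and pointed. There is an $R_0$ such that, whenever $I,J\ge R\ge R_0$, all arrays $\underline Z$ in a nonempty open subset of $\mathbb R^{I\times J\times K}$ have the following properties.*

(i) *The limit point $\underline X$ of $\underline Z$ is unique, has rank larger than $R$, and is not regular. In particular, $\underline Z$ has no best rank-$R$ approximation.*

(ii) *The germ $(\overline{\mathcal S}_R,\underline X)$ is stably isomorphic to $(\mathcal V,0)$.*

(iii) *Along every minimizing CP sequence, the sum of any nonempty proper subset of the $R$ components tends to infinity in norm. No two of the vectors $c_h$ become proportional.*

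*Proof.* By Theorem 5.1 and Lemma 6.1, there are $a$ and $b$ such that $\mathcal M=\overline{\mathcal S}_R\times\mathbb R^a$ is isomorphic to $\mathcal V\times\mathbb R^b$ near $(\underline X^0,0)$. Apply Lemma 6.2, with $\mathcal U$ so small that the conclusions of those two results hold on it. We take the projection of $\Omega$ to $\mathbb R^{I\times J\times K}$, which is open and nonempty.

Let $(\underline Z,t)\in\Omega$. Its nearest points in $\mathcal M$ are the pairs $(\underline X,t)$, where $\underline X$ is a limit point of $\underline Z$. So $\underline X$ is unique and $v(\underline X,t)=0$. This gives (ii). Since $\delta(0)=0$, we have $\varepsilon(\underline X)=0$, and (i) follows from Theorem 5.1(i).

A minimizing sequence is bounded, so it converges to the unique limit point. Thus $\varepsilon\to0$ along it, and (iii) follows from Theorem 5.1(ii). $\square$

*Remark 6.4.* Pointedness does not limit the complexity of $\mathcal V$. Let $\mathcal W$ be any nonempty compact set of the form (6.1), and put
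$$\mathcal V=\{(t^2,t^3,t^3w):t\in\mathbb R,\ w\in\mathcal W\}.$$
This set is pointed, with $\lambda=2v_1$. It is also admissible. Write $v=(v_1,v_2,v')$, substitute $w=v'/v_2$ in the polynomials defining $\mathcal W$, and clear denominators. Then add the equation $v_2^2=v_1^3$, and multiply $\delta$ by $v_1^2$ and a high power of $v_2$. Each section $v_1=\text{constant}>0$ of $\mathcal V$ consists of two scaled copies of $\mathcal W$.

## 7. The rate of divergence

Let $w_{\underline Z}(\eta)$ be the infimum of $\max_h|\omega_h|$ over all decompositions (1.1) with

$$\|\underline Z-\underline Y\|^2\le\operatorname{dist}(\underline Z,\mathcal S_R)^2+\eta . \tag{7.1}$$

For comparison, first let $K=2$ and suppose that the limit point has a CP+Jordan form. A Jordan block of size $m$ with eigenvalue $\mu$ can be perturbed to $\mu\mathbf I$ plus the companion matrix of $\prod_i(x-\sqrt\eta\,\mu_i)$, where the $\mu_i$ are distinct reals with sum zero. This perturbation has size $O(\eta)$. By Lagrange interpolation, the spectral projectors have norm $O(\eta^{-(m-1)/2})$. Hence $w_{\underline Z}(\eta)=O(\eta^{-(R-1)/2})$.

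With four slices, no exponent polynomial in $R$ is valid almost everywhere.

**Theorem 7.1.** *For each $K\ge4$ there is a constant $\gamma_K$ with the following property. Let $m\ge1$, $\alpha=2^m+4$, and $I,J\ge R\ge\gamma_Km^2$. Then all $\underline Z$ in a nonempty open subset of $\mathbb R^{I\times J\times K}$ satisfy*
$$w_{\underline Z}(\eta)\asymp\eta^{-\alpha}\qquad\text{as }\eta\downarrow0 .$$
*The lower bound holds for each of the $R$ weights in every decomposition satisfying (7.1).*

*Proof.* In the variables $v_0,\dots,v_m$, take
$$f=(v_0^2-v_1^3,\ v_2-v_1^2,\ \dots,\ v_m-v_{m-1}^2),\qquad\delta=v_1^2v_m .$$
The Jacobian minor with respect to $v_1,\dots,v_m$ is $-3v_1^2$. So
$$\mathcal V=\{(t^3,t^2,t^4,\dots,t^{2^m}):t\in\mathbb R\}$$
is admissible. It is pointed, with $\lambda=2v_1$. On $\mathcal V$ near $0$, we have $\delta^2=v_1^\alpha$ and $v_1\asymp\|v\|$.

The system $F=(f,\delta^2)$ satisfies the size assumptions of Proposition 3.1. Hence $s=O(m)$, and (4.2) holds for a suitable $\gamma_K$. Take the open set from the proof of Theorem 6.3. By Theorem 5.1(ii) and Lemma 6.1, at the points of $\mathcal M\cap\mathcal U$ with $v\ne0$ every weight satisfies

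$$|\omega_h|\asymp\|v\|^{-\alpha}. \tag{7.2}$$

Let $(\underline Z,t)\in\Omega$, and let $\underline Y\in\mathcal S_R$ satisfy (7.1) with $\eta\leq\eta_0$. Then $(\underline Y,t)$ has excess at most $\eta$. Lemma 6.2(i) gives $\|v\|\le\eta/\kappa$, and (7.2) gives the lower bound.

For the upper bound, let $\Psi(0,y^*)$ be the nearest point of $(\underline Z,t)$. For small $v\in\mathcal V\setminus\{0\}$, the point $\Psi(v,y^*)=(\underline Y,t')$ has excess $O(\|v\|)$. Replacing $t'$ by $t$ does not increase the excess, and $\underline Y\in\mathcal S_R$. Choose $\|v\|$ equal to a small constant times $\eta$, and apply (7.2). $\square$

Taking $m=\lfloor\sqrt{R/\gamma_K}\rfloor$ gives $\alpha\ge2^{c\sqrt R}$ for all large $R$, with $c>0$ depending only on $K$.

The bound applies to every method that returns CP components. Suppose that the weights produced by an algorithm after $N$ iterations are $O(N^k)$. On the open set of Theorem 7.1, its objective value then exceeds the infimum by at least a constant times $N^{-k/\alpha}$, whatever the starting point.

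## 8. Discussion

We have shown that the Jordan description of limit points does not extend to generic arrays with four or more slices and large $R$, even when $R\le\min(I,J)$. The limit point can be nonregular on an open set of data. The singularity of $\overline{\mathcal S}_R$ there can be any admissible pointed singularity. The exponent governing the growth of the weights can be superpolynomial in $R$. Each of these events has positive probability under any distribution with an everywhere positive density. A general method for (1.2) therefore cannot discard such points as a null set.

Our results have limits. The values of $R$ are large, and we have not tried to minimize them. We give no lower bound on the probability of the open sets, so there is no conflict with the simulations in [18, 19, 21]. The limit points that we construct are all nonregular, and we do not determine which regular limit points occur on open sets.

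Finally, the case $K=3$ raised in [21] remains open. Our construction needs $K\ge4$, most importantly in Lemma 4.1(ii), since the Koszul complex of two linear forms is not exact in degree two. We do not know whether the limit point of almost every $I\times J\times3$ array with $I,J\ge R$ is regular.
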